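# The Exchange Rate between Local Computation and Communication in Distributed PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication can be saved by local computation when $K$ machines, each holding $n$ i.i.d. samples, compute a leading eigenvector. Let $N_0=b\lambda/\delta^2$, where $b$ bounds the squared norm of a sample, $\lambda$ bounds the top eigenvalue and $\delta$ is the eigengap. For machines with small memory and time to scan $T\ge n$ samples, we show that the worst-case number of rounds is, up to logarithmic factors,
$$1+(N_0/T)^{1/3}+(N_0/n)^{1/4}.$$
The upper bound is attained by a local-update algorithm that stores $O(1)$ vectors per machine and converges linearly to the centralized solution. The lower bound allows arbitrary update rules, arbitrary messages and multiple passes. It holds once the dimension $d$ and the ratio $n/d$ exceed a fixed polynomial in $K$ and logarithmic factors. At the smallest eigengap that the pooled sample resolves, linear speedup costs $\tilde\Theta(K^{1/3})$ rounds, and reaching $\tilde O(K^{1/4})$ rounds costs $\tilde\Theta(K^{1/4})$ passes.

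## 1. Introduction

Let $\mathcal P(b,\lambda,\delta)$, with $\delta\le\lambda\le b$, be the class of distributions on $\mathbb R^d$ for which $\|x\|^2\le b$ and $A=\mathbb E[xx^\top]$ has top eigenvalue at most $\lambda$ and eigengap at least $\delta$. The first principal component is
$$v=\arg\max_{\|w\|=1}w^\top Aw. \tag{1}$$
From $N$ samples with empirical covariance $\hat A$, it is estimated by the empirical risk minimizer (ERM)
$$w^*=\arg\max_{\|w\|=1}w^\top\hat Aw. \tag{2}$$
This estimate is informative once $N$ exceeds $N_0=b\lambda/\delta^2$ by a logarithmic factor. We call $N=\tilde\Theta(N_0)$ the *threshold regime*.

In the distributed setting, $N=Kn$ and each of $K$ machines holds $n$ samples. Distributed Lanczos solves (2) in $\tilde O(\sqrt{\lambda/\delta})$ rounds, which grows with $n$ in the threshold regime. More local work removes this growth. The Riemannian method CEDRE of Huang & Pan (2020) takes many local gradient steps per round, with a stated bound of $O(\frac b{\delta\sqrt n}\log\frac1\epsilon)$ rounds. Distributed shift-and-invert (DSI) of Garber et al. (2017) solves local linear systems and uses $\tilde O((\frac b{\delta\sqrt n})^{1/2})$ rounds. In the threshold regime these bounds are at least $K^{1/2}$ and $K^{1/4}$, up to logarithms.

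Unless a machine stores a $d\times d$ matrix, both methods read all local data in every round. They therefore give up *linear speedup*, meaning a running time of $\tilde O(N/K)$ sample operations. Is this loss necessary, and how many rounds does a given amount of computation save?

In this paper, we answer both questions. For a time budget of $T\ge n$ sample reads, define
$$R_*=\max\big\{1,\ (N_0/T)^{1/3},\ (N_0/n)^{1/4}\big\}. \tag{3}$$
Theorem 1 solves (2) in $\tilde O(R_*\log\frac1\epsilon)$ rounds and time $\tilde O(T\log\frac1\epsilon)$. Theorem 2 and Corollary 1 show that small-memory protocols that scan their data need $\tilde\Omega(R_*)$ rounds.

*Table 1. Guarantees in the threshold regime with $O(1)$ vectors of memory, ignoring logarithms.*

| Method | Rounds | Time divided by $n$ |
|---|---|---|
| Lanczos | $\sqrt{\lambda/\delta}$ | $\sqrt{\lambda/\delta}$ |
| Oja's method, one machine at a time | $K$ | $K$ |
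| CEDRE | $K^{1/2}$ or more | $K^{1/2}$ or more |
| DSI | $K^{1/4}$ or more | $K^{1/4}$ or more |
| **This paper, upper and lower bound** | $(K/P)^{1/3}+K^{1/4}$ | any $P\in[1,K]$ |

The main difficulty lies in the lower bound. All machines sample the same distribution, so each has a noisy view of the whole hard instance, and we do not restrict how it encodes that view. Our key technique has two parts. First, we show that the posterior of the instance, given a record of all machines' memory states, is nearly Gaussian. Second, we use these posteriors to build a Lanczos sequence that is re-randomized after each round. No machine can predict this sequence more than $O(\log d)$ steps ahead, while the eigenvector is spread over polynomially many steps.

## 2. Preliminaries

Throughout, $c,C,C_0,C_1$ are positive absolute constants. Matrices carry the Frobenius inner product, and $\|\cdot\|$ is the Euclidean or operator norm.

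### 2.1. Protocols

**Definition 1.** In an *$(R,T,s)$-protocol*, each machine has its samples in a read-only cyclic array and has $s$ bits of memory. There are $R\ge1$ rounds.

- In each round, each machine reads a run of consecutive entries, possibly wrapping around several times. The starts and lengths of the runs do not depend on the data.
- After each read, the machine replaces its memory by an arbitrary function of the memory, the sample, the step number, shared random coins and all messages from earlier rounds.
- At the end of the round, each machine broadcasts its memory.

The sum over rounds of the longest run is at most $T$. The output $\hat w$ is a unit vector determined by the messages and coins.

Only reads are charged, so a lower bound on $T$ is a lower bound on running time.

### 2.2. The Gaussian Lanczos Process

For $X\in\mathbb R^{m\times m}$ let
$$B(X)=\frac1{\sqrt m}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
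A vector of $\mathbb R^{2m}$ is *pure* if it is supported on one of the two halves. For pure unit vectors $z,z'$ in opposite halves, let $X_{z,z'}$ be the unit rank-one matrix with $z'^\top B(X)z=\langle X_{z,z'},X\rangle/\sqrt m$.

The Lanczos process of $X$ from a pure unit vector $y_0$ is $\alpha_iy_{i+1}=P_iB(X)y_i$. Here $P_i$ projects away from $y_0,\dots,y_i$, $\alpha_i\ge0$, and $\|y_{i+1}\|=1$. The $y_i$ are orthonormal and alternate between the halves, and $B(X)y_i=\alpha_{i-1}y_{i-1}+\alpha_iy_{i+1}$.

The next fact follows from rotation invariance and is standard (Dumitriu & Edelman, 2002).

**Lemma 1.** *Let $G$ be standard Gaussian on $E_1\otimes E_2$, for subspaces $E_1,E_2$ of the two halves, and let $y_0\in E_1\cup E_2$. Given $y_0,\dots,y_i$ and $\alpha_0,\dots,\alpha_{i-1}$,*
$$G=\sqrt m\sum_{h<i}\alpha_hX_{y_h,y_{h+1}}+G',$$
*with $G'$ standard Gaussian on $\{X\in E_1\otimes E_2:B(X)y_h=0\text{ for }h<i\}$. Hence $y_{i+1}$ is uniform on the unit sphere of the unused part of the opposite subspace, and $m\alpha_i^2$ is chi-square with that dimension. The $\alpha_i$ are independent of the $y_i$. Also $\Pr(\|B(G)\|>3)\le e^{-m/2}$.*

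## 3. Algorithm

Fix a failure probability $p\le1/10$ and let $\Lambda=\log(dN/p)$. Set
$$\tau=\lceil N_0/R_*^4\rceil,\quad K_0=\lceil R_*^3\rceil,\quad S=\lceil C_1\Lambda R_*\rceil,\quad \eta=\frac{3840}{\tau\delta S^2},\quad r=1-\frac8S .$$
Cut each local array into segments of $\tau$ samples. List the first segments of all machines, then the second segments, and so on. Round $t$ of Algorithm 1 uses the $t$-th group of $K_0$ segments in this list. Every call uses the same segments.

**Algorithm 1** SOLVE$(\mu,g)$

1. Round $\mu$ to the nearest multiple of $\delta/3000$. Set $y_{-1}=y_0=0$.
2. For $t=0,\dots,S-1$:
   - Each active machine starts from $y=y_t$. For each sample $x$ in its segment, it updates $y\leftarrow y+\eta\big((xx^\top-\mu I)y+g\big)$.
   - The server averages the results into $\bar y_t$ and sets $y_{t+1}=(1+r^2)\bar y_t-r^2y_{t-1}$.
3. Output $y_S$.

Let $\tilde M_\mu(g)$ be the result of $\lceil C\Lambda\rceil$ refinement steps $y\leftarrow y+\mathrm{SOLVE}(\mu,g-(\mu I-\hat A)y)$ from $y=0$. A product with $\hat A$ takes one round and one pass.

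**Algorithm 2** Accelerated local eigensolver

1. Draw a uniform unit vector $u$. Set $\mu=\lambda+\delta$ and $k=\lceil C\Lambda\rceil$.
2. Compute the $k$-fold iterate $w=\tilde M_\mu^k(u)$ and $\tilde D=\|w\|^{-1/k}$. If $\tilde D>\delta/10$, set $\mu\leftarrow\mu-\tilde D/2$ and repeat this step.
3. Repeat $\lceil\log(1/\epsilon)\rceil$ times: normalize $w$, set $g=(I-ww^\top)\hat Aw$, and update $w\leftarrow w+\mathrm{SOLVE}(\mu,g)$.
4. Output $w/\|w\|$.

In Step 3, $g$ is the Riemannian gradient of $\frac12w^\top\hat Aw$, and the local step plays the role of CEDRE's surrogate gradient. Step 2 follows the shift search of Garber & Hazan (2015). Step 3 is a preconditioned inverse iteration (Knyazev & Neymeyr, 2003).

## 4. Convergence Analysis

We first show that one pass of local steps with server momentum gives a preconditioner that works for all right-hand sides at once. The data can therefore be reused.

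**Lemma 2.** *Assume $N\ge CN_0\Lambda$, $T\ge n$ and $R_*^2\le\lambda/\delta$. With probability at least $1-p/2$, we have $\|\hat A-A\|\le\delta/6000$, and for all $g$ and all $\mu\in[\lambda_1(\hat A)+\delta/25,\,2\lambda]$,*
$$\|\mathrm{SOLVE}(\mu,g)-(\mu I-\hat A)^{-1}g\|\le\tfrac1{40}\|(\mu I-\hat A)^{-1}g\|.$$

**Theorem 1.** *Under the assumptions of Lemma 2, with probability at least $1-p$, Algorithm 2 returns $w$ with $1-(w^\top w^*)^2\le\epsilon$. It stores $O(1)$ vectors per machine and sends one vector per machine per round. It uses*
$$O\big(R_*\Lambda(\Lambda^3+\log\tfrac1\epsilon)\big)\ \text{rounds}\quad\text{and}\quad O\big(T\Lambda(\Lambda^3+\log\tfrac1\epsilon)\big)\ \text{time}.$$

The proofs are in Appendix A. The condition $R_*^2\le\lambda/\delta$ says that $R_*$ is no larger than the Lanczos bound. As in the earlier work, the upper bound is stated in exact arithmetic. The lower bound below permits polynomially many bits per coordinate in $K\Lambda$.

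## 5. Lower Bound

In this section and Appendix B, we take $b=d$ and $\lambda=2$, so $N_0=2d/\delta^2$. For an $(R,T,s)$-protocol we now write
$$\tau=\min\{n,\lceil T/R\rceil\},\qquad \nu=1+T/(nR).$$
These measure the distinct samples and the passes in an average round.

**Theorem 2.** *Suppose some integer $m$ satisfies*
$$(1+s/d)\,(2K\nu R\log d)^{C_0}\le m\le\min\{d/2,\ (\tau/d)^{1/C_0}\}. \tag{4}$$
*If $\tau(R\log d)^4\le cN_0$, then for every $(R,T,s)$-protocol there is a distribution in $\mathcal P(d,2,\delta)$ on which $\mathbb E(\hat w^\top v)^2\le1/100$.*

For $\tau\ge d^{C_0+1}$, condition (4) allows memory up to $d^2/\mathrm{poly}(K\nu R\log d)$. Some such limit is needed, since with $\tilde O(d^2)$ bits each machine can send its covariance matrix.

**Corollary 1.** *Take $p=1/10$. For each $a\ge1$ there is $C_a$ such that the following holds. Suppose*
$$N\ge CN_0\Lambda,\quad n\le T\le n(K\Lambda)^a,\quad s\le d(K\Lambda)^a,\quad\min\{d,n/d\}\ge(K\Lambda)^{C_a}.$$
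*Any protocol that achieves $(\hat w^\top w^*)^2\ge1/2$ with probability $2/3$ throughout $\mathcal P(d,2,\delta)$ has $R\ge cR_*/\log^2d$. Theorem 1 applies to the same parameters.*

In the threshold regime $N_0/n=\tilde\Theta(K)$, which gives the last row of Table 1. In particular, once $K$ dominates the logarithms, no such protocol is optimal in both time and rounds.

We now describe the construction and state its main lemmas. They are proved in Appendix B.

### 5.1. The Hard Distribution

Set
$$q=\Big\lfloor\frac d{2m}\Big\rfloor,\quad \kappa^2=\frac q{3200\tau},\quad \ell=\lceil\log_2m\rceil,\quad R'=2R,\quad L=10^5R'\ell,\quad\beta=1+\frac1L .$$
Use $q$ blocks of $2m$ coordinates, and let the remaining coordinates be zero. Let $e=q^{-1/2}(e_1,\dots,e_1)$. Draw independent standard Gaussian $m\times m$ matrices $G_1,\dots,G_q$, each conditioned on $\Omega=\{\|G\|_F\le2m\}$.

Each sample has a *label*. With probability $\pi_0$ the label is $0$ and $x=\sqrt{2mq}\,e$. Otherwise the label is a uniform $j\in[q]$, and $x$ equals $\sqrt q(\sigma,\sigma')$ in block $j$ and zero elsewhere. Here $\sigma,\sigma'\in\{\pm1\}^m$ have joint probability $4^{-m}(1+\kappa\,\sigma^\top G_j\sigma')$.

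Choose $\pi_0$ so that $2mq\pi_0=(1-\pi_0)\kappa\sqrt m\beta$. Then $\|x\|^2\le d$, and on the used coordinates
$$A=(1-\pi_0)(I+\kappa\sqrt m\,\mathbf B),\qquad \mathbf B=\bigoplus_jB(G_j)+\beta ee^\top. \tag{5}$$

Put $\bar\lambda=\beta+1/\beta$, $g_0=\bar\lambda-2=\frac1{L(L+1)}$ and $\epsilon_0=10^{-7}g_0$. Let $c_i\propto\beta^{-i}$ for $0\le i\le L^2$, with $\sum c_i^2=1$. Run the Lanczos process of $G$ from $e_1$ and set $f(G)=\sum_ic_iy_i$. Call $G$ *regular* if all its $\alpha_i$ are at most $1+\epsilon_0$ and the first $L^2$ are at least $1-\epsilon_0$.

**Lemma 3.** *For any $q\ge1$ and regular $G_1,\dots,G_q$, the matrix $\mathbf B$ has norm at most $3$ and eigengap at least $g_0/2$. Every unit vector with Rayleigh quotient at least $\bar\lambda-4\epsilon_0$ is within $1/500$ of its leading eigenvector, up to sign. One such vector is $\bar f=q^{-1/2}(f(G_1),\dots,f(G_q))$.*

### 5.2. What the Machines Know

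Fix the coins. Split long rounds so that there are $R'$ rounds with at most $\lceil T/R\rceil$ reads each. Cut every array into consecutive *chunks* of between $qu$ and $2qu$ samples, where $u=\lceil m^4\log(1/\kappa)\rceil$. By (4), $\tau\ge3qu$. In one round, a machine therefore touches at most $2\tau/(qu)$ chunks and visits each at most $3\nu$ times. At most $KR/\kappa^2$ chunks are ever touched.

Condition on the labels, which are independent of the $G_j$. We may assume that each touched chunk contains each label $j\ge1$ at most $8u$ times. By a Chernoff bound, this fails with probability at most $qKR\kappa^{-2}e^{-u}\le m^{-10}$.

We use two kinds of *views*:

- $\mathcal F_t$ records all memory states at the start and end of every chunk visit in the first $t$ rounds.
- $\mathcal H_{t,k}$ adds to $\mathcal F_t$ the contents of the chunks that machine $k$ touches in round $t+1$.

Each recorded transition constrains one chunk. So each value of a view is a product event $\bigcap_c\{X_c\in A_c\}$, where $X_c$ is the content of chunk $c$.

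Now fix a block $j$, condition on the other matrices, and write $G=G_j$. Let $\mathbb E_G$ be expectation over the data given $G$, and let $\mathbb E_0$ be the case $G=0$. For a view, define
$$W_c=\kappa\!\!\sum_{i\in c,\ \text{label }j}\!\!\sigma_i\sigma_i'^\top,\quad \gamma_c=\mathbb E_0[W_c\mid A_c],\quad \Gamma=\sum_c\gamma_c,\quad\mathcal J=\sum_c\gamma_c\otimes\gamma_c .$$
For $\mathcal F_t$ write $\Gamma_t,\mathcal J_t$. Let $\mathcal N[\Gamma,\mathcal J]$ be the Gaussian law with density proportional to $\exp(\langle\Gamma,G\rangle-\frac12\langle G,(I+\mathcal J)G\rangle)$.

We write $O_*(\kappa^i)$ for a quantity of norm at most $(m\log\frac1\kappa)^C\kappa^i$, with $C$ independent of $C_0$. Since $\kappa^2\le m^{-C_0}$, every $O_*(\kappa^{1/3})$ term is at most $m^{-10}$ when $C_0$ is large.

**Lemma 4.** *For either view, let $\mathcal J'\succeq0$ be determined by the view and satisfy $\mathbb E\|\mathcal J'-\mathcal J\|=O_*(\kappa)$. The expected total variation distance between the posterior of $G$ and $\mathcal N[\Gamma,\mathcal J']$ is $O(m^{-10})$.*

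Let $\bar{\mathbb E}$ denote expectation that also averages over $j$ and the other matrices. Put $\omega=KR\nu(1+s/d)/m$.

**Lemma 5.** *For every $t$, $\ \bar{\mathbb E}\operatorname{tr}\mathcal J_t\le C\omega m^2$.*

### 5.3. A Lanczos Sequence That Stays Hidden

Let $i_t=t\ell$ for $t\le R'$, and $i_{R'+1}=L^2$. Let $U_0,\dots,U_{R'}$ be independent auxiliary standard Gaussian matrices. Starting from $z_0=e_1$, stage $t$ constructs $z_{i_t+1},\dots,z_{i_{t+1}}$ as follows.

Let $\Pi_t$ project onto $\mathbb S_t=\{X:B(X)z_i=0\text{ for }i<i_t\}$. This space has the form $E_1\otimes E_2$. Condition $\mathcal N[\Gamma_t,\mathcal J_t]$ on the affine space $G+\mathbb S_t$. Call the resulting mean $M_t$. The covariance is $\Sigma_t=(I+\Pi_t\mathcal J_t\Pi_t)^{-1}$ on $\mathbb S_t$. Set
$$\Xi_t=(I-\Sigma_t)^{1/2}\Pi_tU_t,\qquad G_t^\circ=G-M_t+\Xi_t\in\mathbb S_t. \tag{6}$$
The new vectors are the Lanczos vectors of $G_t^\circ$ from $z_{i_t}$. At a breakdown, choose any admissible pure vector. All the $z_i$ are orthonormal.

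Let $\tilde{\mathbb P}_t$ be the law in which $\mathcal F_t$ has its true distribution and $G\mid\mathcal F_t\sim\mathcal N[\Gamma_t,\mathcal J_t]$. By Lemma 4, it is within $O(m^{-10})$ of the true law of $(\mathcal F_t,G,U_0,\dots,U_t)$. Let
$$\mathcal G_t=\sigma\big(\mathcal F_t,\ U_0,\dots,U_{t-1},\ B(G)z_i\text{ for }i<i_t\big).$$
Given $\mathcal F_t$ and the auxiliary matrices, each $z_i$ with $i\le i_t$ is determined by the earlier responses $B(G)z_h$. These are adaptive linear queries to a Gaussian, so $G\mid\mathcal G_t\sim N(M_t,\Sigma_t)$ under $\tilde{\mathbb P}_t$. Consequently,
$$\text{under }\tilde{\mathbb P}_t\text{ and given }\mathcal G_t,\quad G^\circ_t\text{ is standard Gaussian on }\mathbb S_t. \tag{7}$$

Thus (6) removes what has been learned and replaces it by fresh noise. This prevents small correlations from being amplified across rounds.

**Lemma 6.** *For $t<R'$, $z=z_{i_{t+1}}$ and every machine $k$, $\ \mathbb E\big\|\mathbb E[zz^\top\mid\mathcal H_{t,k}]\big\|\le C\ell/m$.*

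So no machine can focus its memory on the vector from which the next stage starts. As a result, the $z_i$ remain nearly a Lanczos sequence for the true $G$.

**Lemma 7.** *For $i<i'\le L^2$, let $\Delta_{ii'}=z_{i'}^\top B(G)z_i-\mathbf 1\{i'=i+1\}$. Then $\bar{\mathbb E}\min\{1,\Delta_{ii'}^2\}\le CL^2\sqrt{K\ell\omega}$.*

## 6. Related Work

Besides CEDRE and DSI, multi-round distributed PCA methods include the preconditioned method of Chen et al. (2022) and the local power iterations of Li et al. (2021). Momentum for noisy power iterations was analyzed by Xu et al. (2018) and Aguié et al. (2026). Their iteration counts scale as $\sqrt{\lambda/\delta}$. Algorithm 1 combines that momentum idea with the stochastic shift-and-invert solvers of Garber et al. (2016). Its new feature is momentum applied to averages of long local runs. Wang et al. (2017) posed the goal of linear speedup with low communication and memory in convex optimization, and gave algorithms for least squares.

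The round lower bounds of Arjevani & Shamir (2015) use specially constructed local functions and restrict the updates. Woodworth et al. (2021) characterize intermittent communication for convex problems with a stochastic gradient oracle. For eigenvectors, Simchowitz et al. (2018) use a near-critical spiked random matrix to bound matrix-vector queries, and (5) is an instance of the same kind. Kacham & Woodruff (2023) prove nearly logarithmic adaptivity bounds for general linear measurements. Shamir (2014) proves memory and communication bounds for sparse PCA. None of these gives a trade-off between rounds and local time for PCA on i.i.d. samples.

Lemma 4 is a form of Le Cam's local asymptotic normality (van der Vaart, 1998). Lemma 5 adapts the bound on Fisher information per bit of Barnes et al. (2020).

## 7. Conclusion

For small-memory distributed PCA, multiplying local time by $P$ divides the number of rounds by $P^{1/3}$, until the local sample size imposes the floor $(N_0/n)^{1/4}$. Our lower bound assumes sequential, data-independent reads, so it does not cover sampling with replacement. It also needs $d$ and $n/d$ to be polynomially large in $K$. We have not optimized that polynomial or the logarithmic factors.

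## A. Proofs for the Upper Bound

We use the matrix Freedman inequality (Tropp, 2011). Suppose a $d\times d$ martingale starts at zero, its increments have norm at most $\rho$, and its left and right predictable quadratic variations have norm at most $\sigma^2$. Then its norm exceeds $t$ with probability at most $2d\exp(-t^2/(2\sigma^2+2\rho t/3))$.

### A.1. Proof of Lemma 2

For $\xi=xx^\top-A$, we have $\|\xi\|\le b$ and $\mathbb E\xi^2\preceq b\lambda I$. Freedman's inequality gives the bound on $\|\hat A-A\|$ with probability $1-p/4$.

*Parameters.* Since $N_0/R_*^4\ge b/\lambda\ge1$, we have $\tau\le\min\{n,2N_0/R_*^4\}$. Also $K_0\le K$ and $K_0S\tau\le8C_1\Lambda N_0\le N/2$. So there are enough segments, and those of one round lie on distinct machines. Moreover,
$$\eta b\le CR_*^2/S^2,\qquad \eta^2b\lambda\tau\le CR_*^4/S^4. \tag{8}$$

*Error recursion.* Fix a grid point $\mu\in[\lambda_1(A)+\delta/30,3\lambda]$ and put $H=\mu I-A$. By (8), $0\preceq I-\eta H\preceq I$. SOLVE is a linear map $P$. Run it on the matrix right-hand side $H$, so that its output is $PH$. For an iterate $Y$ let $E=Y-I$. A local step is
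$$E\leftarrow(I-\eta H)E+\eta\xi Y.$$

Let $\Theta=(I-\eta H)^\tau$. Then $\|\Theta\|\le e^{-128/S^2}\le1-(1-r)^2\le2r/(1+r^2)$. Thus $\Psi=(1+r^2)\Theta/(2r)$ has spectrum in $[0,1]$. With $\mathsf U_t$ the Chebyshev polynomials of the second kind, the server errors are
$$E_t=-r^t\big(\mathsf U_t-r\mathsf U_{t-1}\big)(\Psi)+\frac{1+r^2}{K_0}\sum_{h<t}\sum_{k,i}r^{t-1-h}\,\mathsf U_{t-1-h}(\Psi)(I-\eta H)^{\tau-i}\eta\,\xi_{h,k,i}Y_{h,k,i-1}. \tag{9}$$

For $\phi\in[0,\pi/2]$, we have $|\mathsf U_{t-1}(\cos\phi)|\le t$ and $(\mathsf U_t-\mathsf U_{t-1})(\cos\phi)=\cos((t+\frac12)\phi)/\cos(\phi/2)$. So the first term of (9) has norm at most $(\sqrt2+8t/S)e^{-8t/S}$. This is at most $\sqrt2$ for all $t$ and below $1/200$ at $t=S$.

*Noise.* Replace each $Y$ by $Y\mathbf 1\{\|Y\|\le4\}$ in the second term of (9). Do the same in the local sums $\sum_{i\le i'}(I-\eta H)^{i'-i}\eta\xi_{h,k,i}Y_{h,k,i-1}$. No sample is repeated within a call, so these are martingale sums.

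Each increment has the form $F\xi Z$ with $F$ deterministic and $Z$ predictable. Both its conditional variances are at most $\|F\|^2\|Z\|^2b\lambda$. For the sums in (9), (8) gives
$$\rho\le\frac{8S\eta b}{K_0}\le\frac{CR_*}S,\qquad\sigma^2\le\frac{64S^3\eta^2b\lambda\tau}{K_0}\le\frac{CR_*}S .$$
The local sums also have $\rho,\sigma^2\le CR_*/S\le C/(C_1\Lambda)$. There are $O(N)$ sums and $O(N)$ grid points. For large $C_1$, all sums have norm at most $1/200$ with probability $1-p/4$.

On this event, induction over the steps gives $\|Y\|\le1+\sqrt2+1/100<4$. The truncation is never active, so $\|I-PH\|\le1/100$ and $\|P\|\le30.3/\delta$.

Finally, take an unrounded shift $\mu'$ in the stated range. Its grid point is covered above, and $\|(\mu'I-\hat A)-H\|\le\delta/3000$. Hence $\|I-P(\mu'I-\hat A)\|\le1/40$. ∎

### A.2. Proof of Theorem 1

Assume the event of Lemma 2 and $|u^\top w^*|\ge p/(4\sqrt d)$. Together they hold with probability at least $1-p$. Write $\hat\lambda=\lambda_1(\hat A)$, $D=\mu-\hat\lambda$ and $M=(\mu I-\hat A)^{-1}$.

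*Step 2.* Initially $D\ge\delta/2$. While $D\ge\delta/25$, refinement gives $\|\tilde M_\mu(g)-Mg\|\le\zeta\|Mg\|$ with $\zeta=e^{-C\Lambda}$. So $\|\tilde M^k_\mu(u)-M^ku\|\le2k\zeta D^{-k}$. It follows that $D^k\|w\|\in[p/(8\sqrt d),2]$, and hence $\tilde D\in[0.9D,1.1D]$.

An update occurs only if $D>\delta/11$, and it multiplies $D$ by a factor in $[0.45,0.55]$. Thus $D\ge\delta/25$ throughout, and after $O(\Lambda)$ updates the step ends with $D\le\delta/9$. Then $DM$ has norm at most $1/9$ on the complement of $w^*$. So the tangent of the angle between $w$ and $w^*$ is at most $8\sqrt d\,(9^{-k}+2k\zeta)/p\le D/(10\hat\lambda)$.

*Step 3.* By homogeneity, write $w=w^*+w_\perp$ with $t=\|w_\perp\|\le D/(10\hat\lambda)$. Its Rayleigh quotient is $\hat\lambda-h$, where $0\le h\le\hat\lambda t^2\le Dt/10$. For $g=\hat Aw-(\hat\lambda-h)w$,
$$w+Mg=(1+h/D)(w^*+DMw_\perp).$$
This gives $\|Mg\|\le1.1t$, so SOLVE errs by at most $t/36$. The new tangent is at most $(1.01t/9+t/36)/(1-t/36)\le t/4$.

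*Cost.* There are $O(\Lambda^3+\log\frac1\epsilon)$ calls to SOLVE and products with $\hat A$. One call and one product take $S+1$ rounds and time $S\tau+n=O(\Lambda N_0/R_*^3+n)=O(\Lambda T)$. ∎

## B. Proofs for the Lower Bound

### B.1. Proof of Lemma 3

In the Lanczos bases of the blocks, $\mathbf B$ has nonnegative entries. Apply it to the positive vector with entries $\beta^{-i}$ in every block. Each entry grows by a factor of at most $(1+\epsilon_0)\bar\lambda$, so $\|\mathbf B\|\le\bar\lambda+3\epsilon_0$. Interlacing gives $\lambda_2(\mathbf B)\le2+2\epsilon_0$. Direct summation gives
$$\beta c_0^2+2\sum_{i<L^2}c_ic_{i+1}=\bar\lambda-c_{L^2}^2/\beta\ge\bar\lambda-\epsilon_0 . \tag{10}$$
Hence $\bar f^\top\mathbf B\bar f\ge\bar\lambda-3\epsilon_0$, and the gap is at least $g_0/2$. A unit vector with quotient at least $\bar\lambda-4\epsilon_0$ has squared sine at most $14\epsilon_0/g_0$ with the leading eigenvector. This gives the stated distance. ∎

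### B.2. Proof of Lemma 4

Uniformly over $G\in\Omega$, the likelihood ratio of chunk $c$ is
$$\mathcal L_c=\prod_i(1+\kappa\sigma_i^\top G\sigma_i')=1+\langle G,W_c\rangle+\langle G,D_cG\rangle+O_*(\kappa^3), \tag{11}$$
where $D_c=\kappa^2\sum_{i<i'}(\sigma_i\sigma_i'^\top)\otimes(\sigma_{i'}\sigma_{i'}'^\top)$. Here $W_c=O_*(\kappa)$, $D_c=O_*(\kappa^2)$ and $\mathbb E_0D_c=0$.

We first record an averaging fact. Let $\mathcal I$ be a fixed set of touched chunks, so $|\mathcal I|=O_*(\kappa^{-2})$. If $F_c(X_c)=O_*(\kappa^2)$ and $\mathbb E_0F_c=0$, then
$$\mathbb E\Big\|\sum_{c\in\mathcal I}\mathbb E_0[F_c\mid A_c]\Big\|=O_*(\kappa). \tag{12}$$
Indeed, replacing $\mathbb E_0$ by $\mathbb E_G$ changes each term by $O_*(\kappa^3)$. The sum then becomes the conditional expectation of $\sum F_c$ given $G$ and the view. Given $G$, the $F_c$ are independent with means $O_*(\kappa^3)$. Jensen's inequality and a second-moment bound in Hilbert–Schmidt norm give (12).

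The log-likelihood ratio of the view is $\sum_c\log\mathbb E_0[\mathcal L_c\mid A_c]$. By (11) and (12), it equals
$$\langle\Gamma,G\rangle-\tfrac12\langle G,\mathcal J'G\rangle+\mathrm{err}(G),\qquad\mathbb E\sup_\Omega|\mathrm{err}|=O_*(\kappa).$$
So the posterior is within expected distance $O_*(\kappa)$ of $\mathcal N(\cdot\mid\Omega)$, where $\mathcal N=\mathcal N[\Gamma,\mathcal J']$.

It remains to remove the conditioning on $\Omega$. Let $\Omega'=\{\|G\|_F\le1.5m\}$, which has prior probability at least $1-e^{-cm^2}$. With probability $1-O(m^{-10})$, we have $\mathcal N(\Omega'\mid\Omega)\ge2/3$.

Write $\mathcal N(\Omega')=\Phi(x)$, with $\Phi$ the normal distribution function. The covariance of $\mathcal N$ is at most $I$, so Gaussian isoperimetry gives $\mathcal N(\Omega)\ge\Phi(x+m/2)$. If $x\le0$, log-concavity of $\Phi$ would give $\mathcal N(\Omega'\mid\Omega)\le\Phi(0)/\Phi(m/2)<2/3$. Hence $x>0$ and $\mathcal N(\Omega)\ge\Phi(m/2)$. ∎

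### B.3. Proof of Lemma 5

Suppose chunk $c$ is visited $v_c\ge1$ times in the first $t$ rounds. Given the other chunks, $\mathcal F_t$ is determined by the $v_c$ states at the ends of these visits. So $A_c$ is the cell containing $X_c$ in a partition with at most $2^{sv_c}$ cells. It follows that $\mathbb E\log(1/\mathbb P_G(A_c))\le sv_c$.

Let $\pi_j$ be the law of the chunk's label-$j$ samples under $\mathbb P_G(\cdot\mid A_c)$, and let $h_j$ be its relative entropy to the uniform law. Relative entropy to a product measure is superadditive, and $\mathcal L_c\le2$. Hence
$$\bar{\mathbb E}h_j\le sv_c/q+1.$$

Let $V=W_c/\kappa$. For $\|X\|_F=1$ and $\theta^2\le1/2$, comparison with Gaussian vectors gives
$$\mathbb E_0e^{\theta\sigma^\top X\sigma'}\le\det(I-\theta^2X^\top X)^{-1/2}\le e^{\theta^2}.$$
The variational formula for entropy then gives $\theta\|\mathbb E_{\pi_j}V\|_F\le8u\theta^2+h_j$. If $h_j\le4u$, take $\theta^2=h_j/(8u)$. Otherwise use $\|V\|_F^2\le(8u)^2+\|V\|_F^4/(8u)^2$. In both cases,
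$$\|\mathbb E_{\pi_j}V\|_F^2\le32uh_j+\mathbb E_{\pi_j}\|V\|_F^4/(8u)^2 .$$

We have $\mathbb E\|V\|_F^4\le2\mathbb E_0\|V\|_F^4\le6(8u)^2m^4$ and $m^4\le u$. Also $\gamma_c=\kappa\mathbb E_{\pi_j}V+O_*(\kappa^2)$. Therefore
$$\bar{\mathbb E}\|\gamma_c\|_F^2\le C\kappa^2u\,v_c(1+s/q).$$
Sum over $c$, using $\sum_cv_c\le12KR\nu\tau/(qu)$ and $q\ge d/(4m)$. ∎

### B.4. Proof of Lemma 6

*Step 1: replace the local data by a Gaussian observation.* Let $\mathcal I$ be the set of chunks that machine $k$ touches in round $t+1$. With $A_c,\gamma_c$ taken from $\mathcal F_t$, put
$$\mathcal K_c=\mathrm{Cov}_0(W_c\mid A_c),\qquad\mathcal K=\sum_{c\in\mathcal I}\mathcal K_c,\qquad D=\sum_{c\in\mathcal I}(W_c-\gamma_c).$$
Apply (12), for both views, to $F_c=W_c\otimes W_c-\mathbb E_0[W_c\otimes W_c]$. This has two consequences.

- The operator $\mathcal J$ of $\mathcal H_{t,k}$ is within $O_*(\kappa)$ of $\mathcal J_t+\mathcal K$ in expectation. By Lemma 4, the posterior given $\mathcal H_{t,k}$ is within expected distance $O(m^{-10})$ of $\mathcal N[\Gamma_t+D,\mathcal J_t+\mathcal K]$.
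- The chunks in $\mathcal I$ contain at most $16\tau/q$ samples of label $j$, so $\sum_{\mathcal I}\mathbb E_0[W_c\otimes W_c]\preceq I/200$. Hence $\mathcal K\preceq I/100$ with probability $1-O(m^{-10})$.

The vector $z$ is a function of $\mathcal F_t$, $G$ and the auxiliary matrices. For fixed $\mathcal F_t$, let $\varphi(D)$ be the norm of its second moment when $G\sim\mathcal N[\Gamma_t+D,\mathcal J_t+\mathcal K]$. It suffices to bound $\mathbb E\varphi(D)$. By Pinsker's inequality, $\varphi$ is 1-Lipschitz.

Given $(\mathcal F_t,G)$, the summands of $D$ are independent. By (11), the first two moments of each agree with those of $N(\mathcal K_cG,\mathcal K_c)$ up to $O_*(\kappa^3)$. Both laws have third absolute moments $O_*(\kappa^3)$.

Smooth $\varphi$ with a Gaussian of scale $h=\kappa^{1/3}$. This changes it by at most $hm$ and bounds its first three derivatives by $C/h^2$. Replacing the summands one at a time, as in Lindeberg's method, gives
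$$\mathbb E\varphi(D)=\mathbb E\varphi(\tilde D)+O_*(\kappa^{1/3}),\qquad\tilde D\mid(\mathcal F_t,G)\sim N(\mathcal KG,\mathcal K).$$
Now pass to $\tilde{\mathbb P}_t$, at cost $O(m^{-10})$. Under this law, Bayes' rule gives exactly $\varphi(\tilde D)=\|\tilde{\mathbb E}_t[zz^\top\mid\mathcal F_t,\tilde D]\|$.

*Step 2: pass to isotropic noise.* By Jensen's inequality, extra information can only increase the expectation of this norm. Condition on $\mathcal G_t$, assume $\mathcal K\preceq I/100$, and write $G^\circ=G^\circ_t$. Let
$$Y=\rho G^\circ+\bar\rho W,\qquad\rho=1/10,\quad\bar\rho=\sqrt{1-\rho^2},$$
with $W$ an independent standard Gaussian on $\mathbb S_t$.

We claim that $\tilde D$ can be simulated from $Y$ with the correct joint law with $G^\circ$. Let $V=G-M_t+N(0,100I)$. Then $\tilde D$ can be generated as $\mathcal K(V+M_t)+N(0,\mathcal K-100\mathcal K^2)$. Given $G^\circ$,
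$$V\sim N(\Sigma_tG^\circ,\ \Sigma_t-\Sigma_t^2+100I),\qquad10\Sigma_tY\sim N(\Sigma_tG^\circ,\ 99\Sigma_t^2).$$
So $V$ can be generated by adding noise to $10\Sigma_tY$, which proves the claim.

By (7), it remains to bound $\mathbb E\|\mathbb E[y_\ell y_\ell^\top\mid Y]\|$, where $y_0,\dots,y_\ell=z$ are Lanczos vectors of the standard Gaussian $G^\circ$.

*Step 3: contraction.* Write $G^\circ=\rho Y+\bar\rho Z$ with $Z$ standard and independent of $Y$. Given $Y$ and the earlier responses of $Z$, the vector $g_i=P_iB(Z)y_i$ is centered Gaussian with covariance at most $I/m$. Moreover,
$$\alpha_iy_{i+1}=\rho P_iB(Y)y_i+\bar\rho g_i,$$
$$(I-P_i)B(Y)y_i=\rho\alpha_{i-1}y_{i-1}+\bar\rho(I-P_i)B(W)y_i,$$
with $y_{-1}=0$. Since $W$ is independent of the $y_i$, the last term has mean squared norm at most $\ell/m$. Lemma 1 and $L^4\le m$ give $\mathbb E(\alpha_i-1)^2\le C/m$. Thus
$$y_{i+1}=\rho B(Y)y_i-\rho^2y_{i-1}+\bar\rho g_i+\varepsilon_i,\qquad\mathbb E\|\varepsilon_i\|^2\le C\ell/m .$$

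Let $a_i^2=\mathbb E\big[\mathbf 1\{\|B(Y)\|\le3\}\,\|\mathbb E[y_iy_i^\top\mid Y]\|\big]$. The quantity $a_i$ is a seminorm of $y_i$, so
$$a_{i+1}\le0.3a_i+0.01a_{i-1}+C\sqrt{\ell/m}.$$
By induction, $a_\ell\le2^{-\ell}+2C\sqrt{\ell/m}$. The event $\|B(Y)\|>3$ contributes at most $e^{-m/2}$. ∎

### B.5. Proof of Lemma 7

Define the quadratic form $Q_t(z)=\mathbb E_{X\sim N(0,\mathcal J_t)}\|B(X)z\|^2$. Its trace is $2\operatorname{tr}\mathcal J_t/m$.

*The starting vector of a stage.* We have $Q_0=0$. For $t\ge1$, split $\mathcal J_t=\sum_k\mathcal J_{t,k}$ by machine. The view $\mathcal H_{t-1,k}$ determines all states of machine $k$ through round $t$, and hence determines $\mathcal J_{t,k}$.

Let $\psi_k=\|\mathbb E[z_{i_t}z_{i_t}^\top\mid\mathcal H_{t-1,k}]\|$. Conditional Jensen gives
$$\mathbb E\min\{1,Q_t(z_{i_t})\}\le\sum_k\mathbb E\sqrt{2\psi_k\operatorname{tr}\mathcal J_{t,k}/m}.$$
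By Cauchy–Schwarz and Lemmas 5 and 6,
$$\bar{\mathbb E}\min\{1,Q_t(z_{i_t})\}\le C\sqrt{K\ell\omega}. \tag{13}$$

*One entry.* Suppose $z_{i'}$ is constructed in stage $t$. If $z_i$ and $z_{i'}$ lie in the same half, then $\Delta_{ii'}=0$. Otherwise work under $\tilde{\mathbb P}_t$ given $\mathcal G_t$, and decompose $G=G_t^\circ+M_t-\Xi_t$. By (7) and Lemma 1, given the preceding vectors, each new vector is uniform on the unit sphere of a subspace of dimension at least $m/2$.

The term $z_{i'}^\top B(M_t)z_i$ therefore has second moment at most $2\|B(M_t)\|^2/m$. Both $G-M_t\pm\Xi_t$ are standard Gaussian on $\mathbb S_t$, and the law of $G$ is close to the prior. So $\|B(M_t)\|\le6$ with probability $1-O(m^{-10})$.

If $i<i_t$, the other two terms and the indicator in $\Delta_{ii'}$ vanish. Assume $i\ge i_t$. The $G_t^\circ$ term is $\alpha_i\mathbf 1\{i'=i+1\}$, where $\alpha_i$ is the coefficient of the step from $z_i$. Its mean squared distance from the indicator is at most $C/m$.

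For the $\Xi_t$ term, put $X=X_{z_i,z_{i'}}\in\mathbb S_t$ and $\mathcal A=I-\Sigma_t$. Given $G^\circ_t$, we have $\Xi_t\sim N(\mathcal AG_t^\circ,\mathcal A-\mathcal A^2)$. So $\langle X,\Xi_t\rangle$ equals $\langle\mathcal AX,G_t^\circ\rangle$ plus centered noise of variance at most $1$. Condition on the whole Lanczos run of this stage and apply Lemma 1. This gives
$$\tilde{\mathbb E}_t\big[\langle X,\Xi_t\rangle^2/m\mid\mathcal G_t\big]\le2/m+L^2\,\tilde{\mathbb E}_t\big[\|\mathcal AX\|_F^2\mid\mathcal G_t\big].$$

Since $\mathcal A^2\preceq\mathcal A\preceq\Pi_t\mathcal J_t\Pi_t$, we have $\|\mathcal AX\|_F^2\le\langle X,\mathcal J_tX\rangle$. Averaging over $z_{i'}$ bounds this by $2Q_t(z_i)$. If $i>i_t$, averaging over $z_i$ bounds $Q_t(z_i)$ by $4\operatorname{tr}\mathcal J_t/m^2$. Altogether, on $\|B(M_t)\|\le6$,
$$\tilde{\mathbb E}_t[\Delta_{ii'}^2\mid\mathcal G_t]\le CL^2\Big(\frac1m+\frac{\operatorname{tr}\mathcal J_t}{m^2}+Q_t(z_{i_t})\Big).$$
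Truncate at $1$ and return to the true law at cost $O(m^{-10})$. Lemma 5, (13) and $1/m\le\omega\le1$ finish the proof. ∎

### B.6. Proof of Theorem 2

By Lemma 1, chi-square tail bounds and (4), all $G_j$ are regular except with probability at most $Cd\,e^{-cm\epsilon_0^2}\le10^{-5}$. In that case, Lemma 3 and (5) show that $\lambda_1(A)\le2$ and that the eigengap of $A$ is at least
$$\kappa\sqrt m\,g_0/4\ \ge\ c'\sqrt{d/\tau}\,/(R\log d)^2\ \ge\ \delta.$$
The last step uses $\tau(R\log d)^4\le cN_0$ with $c$ small. So the distribution belongs to $\mathcal P(d,2,\delta)$.

Take a uniformly random block $j$. By Lemma 7, Markov's inequality and (4),
$$\Pr\Big(\sum_{i<i'}\Delta_{ii'}^2>\epsilon_0^2\Big)\le CL^{10}\sqrt{K\ell\omega}\le10^{-5}.$$
Outside this event, (10) shows that $\bar z=\sum c_iz_i$ has Rayleigh quotient at least $\bar\lambda-3\epsilon_0$ for $B(G_j)+\beta e_1e_1^\top$. If $G_j$ is regular, Lemma 3 with $q=1$ places $\bar z$ within $1/250$ of $\pm f(G_j)$.

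Let $\hat w_j$ be the normalized restriction of $\hat w$ to block $j$, or zero if that restriction vanishes. It is $\mathcal F_{R'}$-measurable. By (7) for the last stage,
$$\mathbb E\sum_{i>R'\ell}(\hat w_j^\top z_i)^2\le2L^2/m+O(m^{-10}).$$
The earlier vectors carry little weight:
$$\sum_{i\le R'\ell}c_i^2\le8(R'\ell+1)/L\le1.6\cdot10^{-4}.$$
Combining these bounds with the exceptional events, including bad labels, gives $\bar{\mathbb E}(\hat w_j^\top f(G_j))^2\le10^{-3}$.

By Cauchy–Schwarz, $(\hat w^\top\bar f)^2\le q^{-1}\sum_j(\hat w_j^\top f(G_j))^2$. Hence $\mathbb E(\hat w^\top\bar f)^2\le10^{-3}$. This holds for every value of the coins, so it also holds on average over them.

When all blocks are regular, $\bar f$ is within $1/500$ of $\pm v$. Therefore some regular choice of $G_1,\dots,G_q$ has $\mathbb E(\hat w^\top v)^2\le1/100$. ∎

### B.7. Proof of Corollary 1

Suppose $R<cR_*/\log^2d$. Then $R_*>1$, $R\le K$, $\nu\le2(K\Lambda)^a$ and $\tau\ge n/K$. For large $C_a$, condition (4) holds with $m$ a suitable power of $K\Lambda$, rounded up. By (3),
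$$\tau(R\log d)^4\le\min\{nR^4,\,2TR^3\}\log^4d\le2c^3N_0 .$$
For small $c$, Theorem 2 gives a distribution with $\mathbb E(\hat w^\top v)^2\le1/100$.

However, $\|\hat A-A\|\le\delta/6000$ with probability at least $9/10$. On that event, the Davis–Kahan theorem puts $w^*$ within $10^{-3}$ of $\pm v$. A successful protocol would therefore have $\mathbb E(\hat w^\top v)^2\ge0.49\,(2/3-1/10)$, a contradiction.

Finally, if $R_*>1$, then $R_*^4\le(N_0/n)^{4/3}\le K^{1/3}(d/n)(\lambda/\delta)^2\le(\lambda/\delta)^2$. So the assumptions of Theorem 1 hold. ∎
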